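\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vF}{\mathbf{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sgn}{sgn}

\title{Optimally Building Specialists from Unlabeled Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the aggregation of binary classifiers when unlabeled data are freely available, but labels can be consulted only through $r$ rounds of error rates. Replaying the game of Balsubramani and Freund on the examples where it hedges gives error at most $L/(2(1-2^{-r}))$, where $L$ is the hinge loss of the best weighted vote. This constant is optimal for every $r$, among all statistical query algorithms whose cost is subquadratic in the size of the ensemble. For such algorithms the limit $L/2$ is also exact: on every instance, it is the best error that can be guaranteed when the useful classifiers are mixed in with arbitrary others.
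\end{abstract}

\noindent\textbf{Keywords:} Ensemble aggregation, specialists, minimax, statistical queries, adaptivity

\section{Introduction}

Consider an ensemble of binary classifiers $h_1,\dots,h_p$ that we can run on as much unlabeled data as we like. The labels are held by someone else, who tells us only error rates. \citet{BF15a} found the minimax optimal way to predict from one such report. They closed by asking for a systematic method of building and combining \emph{specialists}, classifiers that abstain on part of the data. Here we give such a method and prove that its guarantee is optimal.

Two scenarios show what specialists can add. In both, $p=3$. The classifiers are unanimous on half of the examples, and split two to one on the other half, each dissenting equally often. In scenario A, the unanimous verdicts are correct and the split examples are labeled by coin flips. In scenario B, one sixth of the unanimous verdicts are wrong, and the majority is correct on every split example.

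Each classifier has error $1/4$ in both scenarios, and the unlabeled data are identical. No predictor beats $1/4$ in A, so the first report cannot justify a better guarantee. But the unlabeled data do tell us what to ask next. Restricted to the split examples, each classifier has error $1/2$ in A and $1/3$ in B. In B, this second report proves that the majority vote has overall error $1/12$.

The general procedure is to solve the game, restrict all the classifiers to the examples on which the solution hedges, obtain their new error rates, and repeat. Let $L$ be the hinge loss of the best weighted vote. A learner that had all the labels and minimized the hinge loss would be assured of error at most $L/2$. We prove three things.
\begin{itemize}
\item After $r$ reports, a fixed average of the resulting predictors has error at most
\[
\frac{1}{1-2^{-r}}\cdot\frac{L}{2}.
\]
The factors $2,\frac43,\frac87,\dots$ do not depend on the margin, the number of classifiers, or the distribution.
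\item Each of these factors is optimal. This holds against learners that use arbitrary specialists and make $o(p^2)$ statistical queries of constant tolerance. It also holds against learners that know the unlabeled data exactly, have unlimited computation, and request reports on many subsets in each round.
\item The benchmark $L/2$ is exact on every instance. Any set of classifiers can be hidden in a larger ensemble so that $o(p^2)$ such queries do not suffice to beat $L/2$, however many rounds are used.
\end{itemize}

Section~\ref{sec:prelim} sets up notation. Section~\ref{sec:cascade} gives the algorithm and its guarantee, and Section~\ref{sec:opt} the matching lower bounds. Section~\ref{sec:sample} estimates the reports from labeled samples. We interpret the results in Section~\ref{sec:disc} and give an efficient implementation in Section~\ref{sec:comp}. Related work and open problems follow in Sections~\ref{sec:rel} and~\ref{sec:open}. Proofs are in the appendices.

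\section{Preliminaries}
\label{sec:prelim}

We identify an example with its vector of ensemble predictions $\vx\in[-1,1]^p$. Its label is $y\in\{-1,1\}$, and $\E$ is expectation over the distribution $\cD$ of $(\vx,y)$. In the \textbf{transductive setting}, $\vx$ is a uniformly random column of a known matrix $\vF$, and the possibly random labels are unknown.

A \textbf{predictor} is a function $g(\vx)\in[-1,1]$, read as the mean of a randomized prediction. Its error is $\err(g)=\frac12(1-\E[yg])$. We write $[a]_+=\max(0,a)$ and $\clip(t)=\max(-1,\min(1,t))$. Inequalities between vectors hold in each coordinate.

A weight vector $\sigma\ge0$ has \textbf{hinge loss}
\[
L(\sigma)=\E\,[1-y\,\vx^\top\sigma]_+ ,
\]
and the predictor $\clip(\vx^\top\sigma)$ has error at most $L(\sigma)/2$. Signed weights and an offset are obtained by adding the negated classifiers and the two constant classifiers to the ensemble.

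A \textbf{region} is a function $\omega(\vx)\in[0,1]$. It turns classifier $i$ into the specialist $\omega(\vx)x_i$, which abstains with probability $1-\omega(\vx)$. A \textbf{report} on $\omega$ with tolerance $\tau\ge0$ is a vector $\vb$ satisfying
\begin{equation}
\label{eq:report}
\vb\;\le\;\E[\omega\, y\,\vx]\;\le\;\vb+2\tau\mathbf 1 .
\end{equation}
One obtains it by estimating each correlation to within $\tau$ and subtracting $\tau$.

Given $\omega$ and $\vb$, the game of \citet{BF15a}, with examples weighted by $\omega$, has the \textbf{slack function}
\[
\gamma_\omega(\sigma)=\E\big[\omega\,[\,|\vx^\top\sigma|-1]_+\big]-\vb^\top\sigma .
\]
In the transductive setting, linear programming duality gives
\begin{equation}
\label{eq:game}
\min\big\{\E[\omega|u|]\;:\;|u|\le1,\ \E[\omega u\vx]\ge\vb\big\}\;=\;\max_{\sigma\ge0}\,\big[-\gamma_\omega(\sigma)\big].
\end{equation}
The left side is feasible, by $u=\E[y\mid\vx]$. A \textbf{solution of the game} is a pair $(g,u)$, where $u$ is a minimizer on the left and $g=\clip(\vx^\top\sigma^*)$ for a maximizer $\sigma^*$ on the right. The function $u$ is the adversary's labeling. Wherever $\omega>0$, it is $0$ on the \emph{hedged} examples, $|\vx^\top\sigma^*|<1$, and agrees with $g$ on the \emph{clipped} examples, $|\vx^\top\sigma^*|>1$.

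\section{Replaying the Game on Its Hedged Set}
\label{sec:cascade}

\begin{defn}[\textbf{The Cascade}]
Start with $\omega_1=1$. In round $k=1,\dots,r$, obtain a report on $\omega_k$, let $(g_k,u_k)$ be a solution of the resulting game, and set
\[
\omega_{k+1}=\omega_k\,(1-|u_k|),\qquad G_k=\sum_{j<k}\omega_ju_j+\omega_kg_k .
\]
The output is $\bar G_r=\sum_{k=1}^r\lambda_kG_k$, where $\lambda_k=2^{-k}/(1-2^{-r})$.
\end{defn}

The predictor $G_k$ is a randomized decision list. At each level $j<k$ it stops with probability $|u_j|$ and predicts $\sgn(u_j)$. If it reaches level $k$, it uses $g_k$. Since
\begin{equation}
\label{eq:telescope}
\sum_{j<k}\omega_j|u_j|+\omega_k=1,
\end{equation}
each $G_k$ takes values in $[-1,1]$, and so does $\bar G_r$.

\begin{thm}[Guarantee of the Cascade]
\label{thm:upper}
Let
\[
\psi_r(m)=[1-m]_++\frac{[-1-m]_+}{2^r-1}.
\]
In the transductive setting, for any labels, any reports of tolerance $\tau$, and every $\sigma\ge0$,
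\[
\err(\bar G_r)\;\le\;\frac12\,\E\,\psi_r(y\,\vx^\top\sigma)+\tau\|\sigma\|_1\;\le\;\frac{1}{1-2^{-r}}\cdot\frac{L(\sigma)}2+\tau\|\sigma\|_1 .
\]
\end{thm}

So $\lceil\log_2(1+1/\epsilon)\rceil$ reports bring the factor down to $1+\epsilon$. The size of the weights affects the precision required of the reports, but not their number.

\section{Optimality}
\label{sec:opt}

A competitor might build specialists quite differently, and might test many of them at once. The statistical query model \citep{K98} allows for this. A \textbf{query} is a function $f(\vx,y)\in[-1,1]$, and its answer may be any number within $\tau$ of $\E f$. The query is \emph{unlabeled} if it does not depend on $y$.

An \textbf{$r$-round learner} may ask unlabeled queries adaptively at any time, but must submit all its other queries in $r$ batches. It may be randomized, its computation is unrestricted, and it may output any predictor. For fixed $r$, accuracy and bound on $\|\sigma\|_1$, the cascade can be run as an $r$-round learner with $O(p)$ queries of constant tolerance (Section~\ref{sec:comp}).

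For the next two theorems, fix $r\ge1$, a rational $\alpha\in(0,1]$, and $\epsilon\in(0,1)$. The constant $\kappa$ depends only on these. Call a distribution \textbf{admissible} if some $\sigma\ge0$ has
\[
L(\sigma)\le\alpha(1-2^{-r})+\epsilon\qquad\text{and}\qquad\|\sigma\|_1\le 40\,r^3/\epsilon^2 .
\]
With accurate enough reports, the cascade has error at most $\alpha/2+O(\epsilon)$ on every admissible distribution.

\begin{thm}[Arbitrary Specialists]
\label{thm:sq}
For infinitely many $p$, the following holds. For every $r$-round learner making at most $Q$ queries of tolerance $\tau>0$, there are an admissible distribution on $\{-1,1\}^p\times\{-1,1\}$ and valid answers under which its expected error is at least
\[
\frac\alpha2-\epsilon-\kappa\Big(\frac{Q}{\tau^2p^2}+\frac1{\sqrt p}\Big).
\]
\end{thm}

That theorem limits the learner's access to unlabeled data. The next one removes this limit, and restricts the number of regions instead.

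\begin{thm}[Known Unlabeled Data]
\label{thm:known}
For every $N\ge2$ there is a $\pm1$ matrix $\vF$ with at most $\kappa N^{r+1}$ rows and the following property. Suppose a learner knows $\vF$, and in each of $r$ rounds chooses $M$ regions $\omega$ and receives $\E[\omega y]$ and every coordinate of $\E[\omega y\vx]$ to within $\tau>0$. Then there are an admissible labeling and valid answers under which its expected error is at least
\[
\frac\alpha2-\epsilon-\kappa\Big(\frac{M}{\tau^2N}+\frac1{\sqrt N}\Big).
\]
\end{thm}

The cascade uses $M=1$. So for large ensembles, no fixed number of further regions per round improves its factor.

It remains to justify the benchmark. Let $\cP$ be any joint distribution of $K$ binary classifiers and a label, and put
\[
L^*(\cP)=\min_{\sigma\in\RR^K,\ \theta\in\RR}\E_\cP\,[1-y(\vx^\top\sigma+\theta)]_+ .
\]
An \textbf{extension} of $\cP$ is a distribution on $\{-1,1\}^p\times\{-1,1\}$ in which some $K$ of the classifiers, together with the label, have law $\cP$.

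\begin{thm}[The Limit on Every Instance]
\label{thm:limit}
Fix any $\cP$, and let $p\to\infty$ through multiples of $K$.
\begin{enumerate}
\item[(a)] For every $\epsilon\in(0,1/2)$, the cascade has error at most $L^*(\cP)/2+\epsilon$ on every extension of $\cP$, using $O(\log(1/\epsilon))$ rounds and $O_{\cP,\epsilon}(p)$ queries of tolerance $\Omega_{\cP,\epsilon}(1)$.
\item[(b)] Every learner with $Q/\tau^2=o(p^2)$ has expected error at least $L^*(\cP)/2-o(1)$ for some extension and valid answers. This holds even if it knows $\cP$ and uses any number of rounds.
\end{enumerate}
\end{thm}

\section{Bounding the Correlation Vectors}
\label{sec:sample}

Suppose each round uses $m$ fresh labeled examples from $\cD$. The region $\omega_k$ is fixed before they are drawn. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all $pr$ empirical correlations are within
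\[
\tau=\sqrt{\frac{2\ln(2pr/\delta)}{m}}
\]
of their expectations. Subtracting $\tau$ then gives valid reports. To reach error $L(\sigma)/2+\epsilon$ for all $\|\sigma\|_1\le R$, it therefore suffices to use $r=O(\log(1/\epsilon))$ rounds of $O(R^2\epsilon^{-2}\log(pr/\delta))$ labels each.

The argument does not require different specialists to be evaluated on the same examples. Each classifier may belong to a different party with its own labeled sample. That party receives the regions and releases $r$ numbers in all.

\section{Interpretation and Discussion}
\label{sec:disc}

\subsection{One Round}

We have $\psi_1(m)=1-m+[\,|m|-1]_+$. So with exact reports, the first bound of Theorem~\ref{thm:upper} for $r=1$ is precisely the minimax error of the original game. That error is at most $\min_\sigma L(\sigma)$, twice the hinge loss bound. The whole difference comes from examples with margin below $-1$, on which the vote is confidently wrong. Each further round cuts the extra charge for these examples by more than half.

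\subsection{Why the Weights Halve}

Follow one example through the cascade. In the proof, a round $k$ in which it is hedged adds $\lambda_k$ to the slope of the loss. A round in which it is decided wrongly adds $2\lambda_k$, and then the example leaves. The steepest possible slope is therefore
\[
\max_{J\le r}\ (\lambda_1+\dots+\lambda_{J-1}+2\lambda_J).
\]
Geometric weights make all $r$ terms equal to $1/(1-2^{-r})$.

The lower bounds use the same accounting in reverse. A correlation of size $1$ can be concealed for one round by rare label noise with hinge loss $1/2$. This leaves a correlation of size $1/2$, which can be concealed for a further round at cost $1/4$, and so on. Taking $\alpha=1$ gives a threshold for weak learning. With $r$ rounds the cascade beats a coin flip whenever $L<1-2^{-r}$, and none of the learners in Section~\ref{sec:opt} can guarantee a constant advantage above that level.

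\subsection{Three Classifiers Again}

In scenario B, with the two signs equally likely, the hinge loss is minimized by $\sigma=(1,1,1)$ and equals $1/3$. Theorem~\ref{thm:upper} with exact reports bounds the error by
\[
\frac16+\frac{1}{12\,(2^r-1)} ,
\]
and this bound survives the addition of any other classifiers to the ensemble. The majority of the three has error $1/12$. By Theorem~\ref{thm:limit}, a subquadratic learner that must find the three among many others cannot guarantee less than $1/6$.

\section{Computational Issues}
\label{sec:comp}

In the transductive setting each round is one linear program. An approximate solution also suffices, and can be found by a method that works for any distribution.

Fix $R>0$ and an integer $T$. Given $\omega$ and a report $\vb$, start from $u^1=0$ and repeat the following for $s=1,\dots,T$.
\begin{enumerate}
\item Estimate the coordinates of $\vb-\E[\omega u^s\vx]$ to within $\tau$. If the largest estimate is positive, let $\sigma^s$ put weight $R$ on that classifier alone. Otherwise let $\sigma^s=0$.
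\item Set $u^{s+1}=\clip\Big(u^s-\dfrac{\sgn(u^s)-\vx^\top\sigma^s}{(1+R)\sqrt T}\Big)$, where $\sgn(0)=0$.
\end{enumerate}
Return $u=\frac1T\sum_su^s$ and $g=\clip(\vx^\top\bar\sigma)$, where $\bar\sigma=\frac1T\sum_s\sigma^s$.

\begin{prop}
\label{prop:impl}
With these pairs $(g,u)$, the cascade makes $p$ labeled and $pT$ unlabeled queries per round. For every $\cD$ and every $\sigma\ge0$ with $\|\sigma\|_1\le R$,
\[
\err(\bar G_r)\le\frac12\,\E\,\psi_r(y\,\vx^\top\sigma)+2\tau R+\frac{1+R}{2\sqrt T}.
\]
\end{prop}

The output depends on at most $rT$ classifiers. The ensemble is searched only in Step 1, which is a weighted empirical risk minimization over labeled examples and examples pseudo-labeled by $-u^s$. Such a search costs $O(p)$ queries. At constant tolerance, Theorems~\ref{thm:sq} and~\ref{thm:limit} thus apply to statistical query boosters making $o(p)$ searches. For a class of size $2^d$, this allows exponentially many searches.

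\section{Related Work}
\label{sec:rel}

The game, its slack function and its hedged set are due to \citet{BF15a}. \citet{BF15b} allow a given collection of specialists, such as the leaves of a random forest, and \citet{AD24} study the statistical convergence of the approach under log loss. The loss $\psi_1/2$ is a rescaling of the minimax hinge loss of \citet{FT16}. It belongs to the family of losses that depend on the labels only through $\E[y\vx]$, studied by \citet{PNNC16}. The ordinary hinge loss does not.

The closest work on adaptivity is by \citet{DF19}. They learn large-margin separable data from one batch of labeled queries and adaptive unlabeled ones, which corresponds to $r=1$ and $L=0$ here. A similar split into unlabeled data and label correlations is used in \emph{Learning with Erasures} (arXiv:2612.39885). \citet{DF20} show that margin alone does not suffice when the unlabeled queries must be non-adaptive too.

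For nonseparable data, one can minimize the hinge loss by statistical queries. Gradient methods take a number of rounds polynomial in $R/\epsilon$, and cutting-plane methods a number that grows with $p$ \citep{FGV17,STU17}. We know of no earlier method that attains error $(1+\epsilon)L/2$ in $O(\log(1/\epsilon))$ rounds, or of an exact tradeoff for any $r\ge2$. The cascade attains the error bound of the hinge loss minimizer, but does not output that minimizer.

Classifying the confident examples and recursing on the rest is a familiar device for learning noisy halfspaces \citep{BFKV98,DGT19}. In those algorithms, a stage is only guaranteed to handle an inverse polynomial fraction of the data. Our analysis does not count the examples handled. It combines the adversary's labelings from all the rounds into one comparison with the hinge loss.

\citet{BLSS12} showed that the hinge loss is essentially the best convex surrogate in terms of worst-case margin error. Theorem~\ref{thm:limit} concerns general query algorithms and individual instances. Its proof uses the dual of hinge loss minimization, which is a hard-core measure in the sense of \citet{I95} and \citet{H05}. It can be read as a converse, for classification error, to the result of \citet{GKRSW22} that multicalibration competes with convex losses.

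Our query bounds use the Fourier method of \citet{BFJKMR94}. Hiding one secret behind another goes back at least to the masked parity problem of \citet{KLNRS11}. The new ingredient is a martingale that does this at the least possible hinge loss.

\section{Conclusions and Open Problems}
\label{sec:open}

The solution of the aggregation game also tells us which specialists to build. Restricting the ensemble to its hedged set and averaging with halving weights approaches the hinge loss bound geometrically, and gives the optimal factor after every round. Some questions remain.
\begin{itemize}
\item Our lower bounds do not cover learners with $p^2$ or more arbitrary queries. Some restriction is needed in Theorem~\ref{thm:limit}, because $O(p^K)$ queries find the hidden classifiers. What is the best $r$-round factor when any polynomial number of queries is allowed?
\item Can a single weight vector with hinge loss $(1+\epsilon)L$ be found from $O(\log(1/\epsilon))$ reports?
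\item What replaces $1/(1-2^{-r})$ for unequal error costs, or for more than two classes?
\end{itemize}

\appendix

\section{Proof of Theorem \ref{thm:upper}}

The proof uses a single inequality from each round. We state it separately so that it also applies to approximate solutions.

\begin{lem}
\label{lem:rounds}
Fix $\sigma$ and $\eta\ge0$. Suppose the cascade is run with $[-1,1]$-valued pairs $(g_k,u_k)$ satisfying
\begin{equation}
\label{eq:star}
\E[\omega_k\,y\,g_k]\;\ge\;\E\Big[\omega_k\big(|u_k|+(y-u_k)\,\vx^\top\sigma\big)\Big]-\eta\qquad(k=1,\dots,r).
\end{equation}
Then $2\err(\bar G_r)\le\E\,\psi_r(y\,\vx^\top\sigma)+\eta$.
\end{lem}

\begin{proof}
Put $m=y\,\vx^\top\sigma$, so that $(y-u_k)\vx^\top\sigma=(1-yu_k)m$. By \eqref{eq:telescope},
\[
1-yG_k=\sum_{j<k}\omega_j(|u_j|-yu_j)+\omega_k(1-yg_k).
\]
Apply \eqref{eq:star} to the last term and average with the weights $\lambda_k$, which sum to $1$. This gives $2\err(\bar G_r)\le\E\Psi+\eta$, where
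\[
\Psi=\sum_{k=1}^r\lambda_k\Big[\sum_{j<k}\omega_j(|u_j|-yu_j)+\omega_k\big(1-|u_k|-(1-yu_k)m\big)\Big].
\]
We show that $\Psi\le\psi_r(m)$ for all values of $y,m,u_1,\dots,u_r$.

Replace each $u_k$ independently by a variable equal to $\sgn(u_k)$ with probability $|u_k|$, and to $0$ otherwise. This preserves the means of $u_k$ and $|u_k|$. Each term of $\Psi$ is a product of factors involving different indices $k$, each affine in $(u_k,|u_k|)$. So the replacement preserves the mean of $\Psi$, and it suffices to treat $u_k\in\{-1,0,1\}$.

Let $C=1/(1-2^{-r})$ and $\Lambda_J=\sum_{k<J}\lambda_k=C(1-2^{1-J})$. Then $\Lambda_J+2\lambda_J=C$ for every $J\le r$. If all the $u_k$ are zero, then $\Psi=1-m$. Otherwise let $J$ be the first index with $u_J\ne0$, so that $\omega_k=1$ for $k\le J$ and $\omega_k=0$ for $k>J$. If $u_J=y$, then
\[
\Psi=\Lambda_J(1-m)\le[1-m]_+ .
\]
If $u_J=-y$, the terms with $k<J$, $k=J$ and $k>J$ give
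\[
\Psi=\Lambda_J(1-m)-2\lambda_Jm+2(1-\Lambda_J-\lambda_J)=2-C(1+m).
\]
Finally, $\max\{0,\,1-m,\,2-C(1+m)\}=\psi_r(m)$, because $C-1=1/(2^r-1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
For all real $t$ we have $y\clip(t)\ge yt-[\,|t|-1]_+$. With the left inequality of \eqref{eq:report}, this shows that
\begin{equation}
\label{eq:weak}
\E\big[\omega\,y\clip(\vx^\top\sigma')\big]\ge-\gamma_\omega(\sigma')\qquad\text{for every }\sigma'\ge0.
\end{equation}
By \eqref{eq:game}, it follows that $\E[\omega_kyg_k]\ge\E[\omega_k|u_k|]$. Feasibility of $u_k$ and the right inequality of \eqref{eq:report} give $\E[\omega_k(y-u_k)\vx^\top\sigma]\le2\tau\|\sigma\|_1$. So \eqref{eq:star} holds with $\eta=2\tau\|\sigma\|_1$, and Lemma~\ref{lem:rounds} gives the first bound. The second follows from $[-1-m]_+\le[1-m]_+$.
\end{proof}

\section{Proofs of the Lower Bounds}

\subsection{A Vote That Is Revealed One Round at a Time}

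\begin{lem}
\label{lem:gadget}
Let $q=1/\lceil4r/\epsilon\rceil$ and $B=1/(2q^2)$. There are random variables $\Delta_0,\dots,\Delta_{r+1}\in[-B,B]$, taking finitely many rational values with rational probabilities, and a label $y$ determined by them, such that with $U_j=(\Delta_0,\dots,\Delta_j)$:
\begin{enumerate}
\item[(i)] $\E[\Delta_j\mid U_{j-1}]=0$ for $1\le j\le r+1$;
\item[(ii)] $\E[y\Delta_j\mid U_{j-2}]=0$ for $2\le j\le r+1$;
\item[(iii)] $\E\,[1-y\sum_j\Delta_j]_+\le\alpha(1-2^{-r})+\epsilon$;
\item[(iv)] $\E\,\big|\E[y\mid U_r]\big|\le1-\alpha+\epsilon$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $A_r=1/(2q)$, and $A_k=(\frac12-q)A_{k+1}$ for $1\le k<r$. These numbers are positive, and $\sum_kqA_k\le1-2^{-r}$.

Draw a uniform sign $s$ and an independent stage $J\in\{0,\dots,r+1\}$, with $\Pr(J=0)=1-\alpha$ and $\Pr(J=k\mid J\ge k)=q$ for $1\le k\le r$. If $J\in\{0,r+1\}$, set $\Delta_J=y=s$. Otherwise set $\Delta_J=sA_J$ and
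\[
(y,\Delta_{J+1})=
\begin{cases}
(s,\ -sA_J)&\text{with probability }1-q,\\
(-s,\ sA_J(1-q)/q)&\text{with probability }q.
\end{cases}
\]
All other $\Delta_j$ are zero. Thus $J$ is the first index with $\Delta_J\ne0$, and $s$ is the sign of $\Delta_J$.

(i) Condition on $U_{j-1}$. If $J\ge j$, then $\Delta_j$ is symmetric. If $J=j-1\ge1$, the display shows that $\Delta_j$ has mean zero. In the other cases $\Delta_j=0$.

(ii) Condition on $U_{j-2}$. If $J\le j-2$, then $\Delta_j=0$. Otherwise we know only that $J\ge j-1$. With probability $q$ we have $J=j-1$, and then $y\Delta_j$ has mean $-2(1-q)A_{j-1}$. With probability $1-q$ we have $J\ge j$, and then $y\Delta_j$ has mean $q(1-2q)A_j$ if $j\le r$, and mean $1$ if $j=r+1$. Both of these equal $2qA_{j-1}$. The two contributions cancel.

(iii) The margin $y\sum_j\Delta_j$ is $1$ when $J\in\{0,r+1\}$. Given $J=k$ with $1\le k\le r$, it is $0$ with probability $1-q$ and $-A_k/q$ with probability $q$, so the mean loss is $1+A_k$. Since $\Pr(J=k)\le\alpha q$, the total is at most $\alpha(rq+1-2^{-r})$.

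(iv) The event $J=r+1$ is determined by $U_r$ and has probability $\alpha(1-q)^r\ge\alpha-\epsilon$. On this event $\E[y\mid U_r]=0$.
\end{proof}

We now turn the increments into binary classifiers. Choose a positive integer $\ell$ such that $\ell(1+\Delta_j/B)/2$ is always an integer. \textbf{Bloc} $j$ is a uniformly random vector in $\{-1,1\}^\ell$ whose average is $\Delta_j/B$, drawn independently for each $j$ given the increments.

Weight $B/\ell$ on each of these classifiers produces the vote $\sum_j\Delta_j$. The total weight is $(r+2)B\le40r^3/\epsilon^2$. By (iii), any ensemble containing the $r+2$ blocs is therefore admissible.

Let $V_k$ denote blocs $0,\dots,k$. It determines $U_k$, and given $U_k$ it is independent of the later increments and of $y$. A member $X$ of bloc $j$ has mean $\Delta_j/B$ given all the increments and the other blocs. So for $j>k$, (i) gives $\E[X\mid V_k]=0$, and if $k\ge1$, (ii) gives $\E[yX\mid V_{k-1}]=0$. Since $y$ is binary,
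\begin{equation}
\label{eq:invisible}
\E[X\mid V_k]=0\quad(j>k\ge0),\qquad\qquad\E[X\mid V_{k-1},y]=0\quad(j>k\ge1).
\end{equation}

\subsection{Hiding Classifiers Among Decoys}

Let $W$ be a random variable with finitely many values, and let $X_1,\dots,X_K\in\{-1,1\}$ be jointly distributed with it. Let $\mu_i(W)\in[-1,1]$ be functions such that $X_i=\mu_i(W)$ almost surely on the event $|\mu_i(W)|=1$.

For $\pi\in\{1,\dots,N\}^K$, form a $K\times N$ array $Z$ of signs by placing $X_i$ in position $\pi_i$ of row $i$. The other entries are \emph{decoys}. Given $(W,X)$ they are independent, with mean $\mu_i(W)$ in row $i$. For a set $S$ of rows, define $Z^S$ in the same way, except that the rows outside $S$ consist entirely of decoys.

\begin{lem}
\label{lem:hide}
There is a constant $\kappa_0$, independent of $N$, such that for every $[-1,1]$-valued function $f$ and uniformly random $\pi$,
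\[
\E_\pi\big(\E f(W,Z)-\E f(W,Z^S)\big)^2\le\kappa_0/N .
\]
If $\E[X_i\mid W]=\mu_i(W)$ for all $i\notin S$, the bound improves to $\kappa_0/N^2$.
\end{lem}

\begin{proof}
By Jensen's inequality we may condition on $W$. Rows with $|\mu_i|=1$ are then constant and can be discarded. Let $\nu$ be the law of an array consisting only of decoys. Put $e_i(z)=(z-\mu_i)/\sqrt{1-\mu_i^2}$, and for a set $I$ of rows put $c_I=\E\prod_{i\in I}e_i(X_i)$.

The density of $Z$ with respect to $\nu$ is
\[
\sum_Ic_I\prod_{i\in I}e_i(z_{i,\pi_i}).
\]
The density of $Z^S$ is the same sum restricted to $I\subseteq S$. The difference of expectations is therefore $\sum_{I\not\subseteq S}c_I\hat f(I,\pi)$, where $\hat f(I,\pi)=\E_\nu\big[f\prod_{i\in I}e_i(z_{i,\pi_i})\big]$.

For fixed $I$, the $N^{|I|}$ possible products are orthonormal under $\nu$. Bessel's inequality gives $\E_\pi\hat f(I,\pi)^2\le N^{-|I|}$. Every $I\not\subseteq S$ is nonempty, so the first bound follows by Cauchy--Schwarz. Under the additional hypothesis, $c_{\{i\}}=0$ for $i\notin S$, so only sets with $|I|\ge2$ contribute.
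\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sq}]
Let $K=(r+2)\ell$ and $p=KN$. Place the $K$ members of the blocs at uniformly random positions $\pi$ in the rows of a $K\times N$ array, with independent uniform signs as decoys. Together with $y$, this defines an admissible distribution $\cD_\pi$. Let $\cD_\pi^k$ be the distribution in which the blocs after bloc $k$ are replaced by decoys. It depends only on the positions of blocs $0,\dots,k$.

Fix the learner's random bits and consider a simulated run. Batch $k$, and the unlabeled queries that follow it before the next batch, are answered exactly according to $\cD^k_\pi$. The unlabeled queries before the first batch are answered according to $\cD^0_\pi$. We check that these answers are likely to be valid for $\cD_\pi$.

A query in batch $k$ is determined by the positions of blocs $0,\dots,k-1$. Fix those positions, and average the query over the decoys in their rows. Apply Lemma~\ref{lem:hide} to the remaining rows, with $W=(V_{k-1},y)$, $\mu_i=0$, and $S$ the rows of bloc $k$. Its additional hypothesis holds by \eqref{eq:invisible}.

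An unlabeled query asked after exactly $k$ batches is determined by the positions of blocs $0,\dots,k$. Apply the lemma in the same way to the later rows, with $W=V_k$ and $S=\emptyset$. Again \eqref{eq:invisible} supplies the hypothesis.

By Markov's inequality, each simulated answer is invalid with probability $O(1/(\tau N)^2)$. Let the real oracle give the simulated answer whenever it is valid, and the true expectation otherwise. The real and simulated runs then coincide, except with probability $O(Q/(\tau N)^2)$.

The output $g$ of the simulated run depends only on the positions of blocs $0,\dots,r$. Under $\cD^r_\pi$ the array is independent of $y$ given $U_r$, so by (iv) the error of $g$ is at least $(\alpha-\epsilon)/2$. Apply the first bound of Lemma~\ref{lem:hide} to $yg$, with $W=(V_r,y)$ and $S=\emptyset$. It shows that the error under $\cD_\pi$ differs from this by $O(N^{-1/2})$ on average. Averaging over the learner's random bits and choosing the worst $\pi$ completes the proof.
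\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}(b)]
Write $[a]_+=\max_{0\le\rho\le1}\rho a$. Linear programming duality gives a function $\rho(\vx,y)\in[0,1]$ with
\[
\E_\cP[\rho]=L^*(\cP),\qquad\E_\cP[\rho\,y]=0,\qquad\E_\cP[\rho\,y\,\vx]=0 .
\]
Given $(\vx,y)$, let $H=0$ with probability $\rho(\vx,y)$, and $H=y$ otherwise. Conditional on $H=0$, the label is uniform and $\vx$ has the same mean for both labels. Conditional on $H\ne0$, the label is determined by $H$. Hence $\E[x_i\mid H,y]$ is a function $\mu_i(H)$ of $H$ alone.

Use the decoy construction with $W=(H,y)$, $X=\vx$ and $N=p/K$. For every $\pi$, the law of $(Z,y)$ is an extension of $\cP$. Simulate the learner by answering all queries according to $(Z^\emptyset,y)$, whose law does not depend on $\pi$. By Lemma~\ref{lem:hide}, all these answers are valid except with probability $O(Q/(\tau N)^2)=o(1)$.

The array $Z^\emptyset$ is independent of $y$ given $H$. So under that law every predictor has error at least $\Pr(H=0)/2=L^*(\cP)/2$. By Lemma~\ref{lem:hide} again, the error of the simulated output under $(Z,y)$ differs by $o(1)$ on average. We conclude as in the preceding proof.
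\end{proof}

\subsection{Known Unlabeled Data}

\begin{proof}[Proof of Theorem \ref{thm:known}]
Take a complete $N$-ary tree with levels $0,\dots,r+1$. To generate an example, give the root a value distributed as $\Delta_0$. Give the children of each node independent values, drawn from the conditional law of the next increment given the values on the path to that node. Then draw a bloc for every node, independently, from its value.

The ensemble consists of all these blocs, so it has at most $2\ell N^{r+1}$ classifiers. All probabilities are rational, so the distribution is that of a uniform column of a finite matrix $\vF$.

Along any root-to-leaf path $\pi=(\pi_0,\dots,\pi_{r+1})$, the values have the law in Lemma~\ref{lem:gadget}. They determine a label $y$, and this labeling is admissible. Choose $\pi$ uniformly. Write $\Delta_j$ and $U_j$ for the values along $\pi$, and let $y^k=\E[y\mid U_k]$. As a function of the example, $y^k$ depends on $\pi$ only through $\pi_0,\dots,\pi_k$.

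Fix the learner's random bits and simulate round $k$ by answering with $y^k$ in place of $y$. The regions of round $k$ are then determined by $\pi_0,\dots,\pi_{k-1}$, which we fix. Let $T_1,\dots,T_N$ be the contents of the subtrees rooted at the children of $\pi_{k-1}$, and let $O$ be everything else in the example. The $T_a$ are independent given $O$. Let $c$ be the index of the child $\pi_k$.

Put $d=y-y^k$. It is a function of $(O,T_c)$ with $\E d^2\le1$, and
\begin{equation}
\label{eq:outside}
\E[d\mid\text{everything outside the subtree rooted at }\pi_{k+1}]=0 .
\end{equation}
Let $h$ be any classifier, or the constant $1$. We claim that $\E[hd\mid O]=0$.
\begin{itemize}
\item If $h$ is constant or lies outside the subtree of $\pi_{k+1}$, this follows from \eqref{eq:outside}.
\item If $h$ lies in that subtree but off the path, then by (i) it has mean zero given $O$, the values on the path, and the values of its proper ancestors.
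\item If $h$ lies at $\pi_j$ with $j>k$, then $\E[hd\mid O]=\E[\Delta_j(y-y^k)\mid U_{k-1}]/B$, which vanishes by (i) and (ii).
\end{itemize}

Now take a region $\omega$ of round $k$. Let $\omega=\sum_S\omega_S$ be its orthogonal (Hoeffding) decomposition in $T_1,\dots,T_N$, conditional on $O$. Thus $\omega_S$ depends only on $O$ and $(T_a)_{a\in S}$, and has mean zero in each $T_a$ with $a\in S$.

The product $hd$ depends on $O$, on $T_c$, and on one further subtree $T_a$ if $h$ lies there. So only the sets $S\subseteq\{a,c\}$ can contribute to $\E[\omega hd]$. The empty set contributes zero by the claim. The set $\{a\}$ contributes zero by \eqref{eq:outside}. By Cauchy--Schwarz, for every $h$ and every continuation of the path,
\[
\big(\E[\omega hd]\big)^2\;\le\;I_c:=\E\,\omega_{\{c\}}^2+\sum_{a\ne c}\E\,\omega_{\{a,c\}}^2 .
\]
Orthogonality gives $\sum_cI_c\le2\,\E\omega^2\le2$. As $c$ is uniform, all the simulated answers about $\omega$ are valid except with probability $2/(N\tau^2)$. So the entire simulated run is valid except with probability $2rM/(N\tau^2)$.

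The simulated output $g$ is determined by $\pi_0,\dots,\pi_r$, and $\E[gy^r]\le1-\alpha+\epsilon$ by (iv). The functions $y-y^r$ for the $N$ choices of leaf are orthogonal by \eqref{eq:outside}, and have norm at most $1$. By Bessel's inequality, $|\E[g(y-y^r)]|$ is at most $N^{-1/2}$ on average. Define the real oracle and choose $\pi$ as in the proof of Theorem~\ref{thm:sq}.
\end{proof}

\section{Miscellaneous Proofs}

\begin{proof}[Proof of Proposition \ref{prop:impl}]
Consider one round, and define
\[
\Phi(v,\sigma)=\E\big[\omega(|v|-v\,\vx^\top\sigma)\big]+\vb^\top\sigma .
\]
For each fixed $\vx$, Step 2 is online projected subgradient descent on $[-1,1]$, started at $0$, for the convex $(1+R)$-Lipschitz losses $v\mapsto|v|-v\,\vx^\top\sigma^s$. With the stated step size, its average regret is at most $\beta=(1+R)/\sqrt T$ \citep{Z03}. Since $\min_{|v|\le1}(|v|-vt)=-[\,|t|-1]_+$, multiplying by $\omega$ and taking expectations gives
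\[
\frac1T\sum_s\Phi(u^s,\sigma^s)\le-\gamma_\omega(\bar\sigma)+\beta .
\]
Step 1 maximizes $\Phi(u^s,\cdot)$ over $\{\sigma\ge0:\|\sigma\|_1\le R\}$ to within $2\tau R$. For any $\sigma$ in this set, convexity in the first argument and \eqref{eq:weak} therefore give
\[
\Phi(u,\sigma)\le-\gamma_\omega(\bar\sigma)+\beta+2\tau R\le\E[\omega yg]+\beta+2\tau R .
\]
By \eqref{eq:report}, $\Phi(u,\sigma)\ge\E[\omega(|u|+(y-u)\vx^\top\sigma)]-2\tau R$. So \eqref{eq:star} holds with $\eta=4\tau R+\beta$, and Lemma~\ref{lem:rounds} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}(a)]
Add the negated and constant classifiers to the ensemble. A minimizer in the definition of $L^*(\cP)$ then becomes a nonnegative weight vector, whose norm is at most some $R\ge1$ depending only on $\cP$. Also $L^*(\cP)\le1$, by taking zero weights. Apply Proposition~\ref{prop:impl} with $r=\lceil\log_2(1+1/\epsilon)\rceil$, $\tau=\epsilon/(8R)$ and $T=\lceil4(1+R)^2/\epsilon^2\rceil$. The error is at most $(1+\epsilon)L^*(\cP)/2+\epsilon/2\le L^*(\cP)/2+\epsilon$.
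\end{proof}

\end{document}
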